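# Adaptive Estimation of Shannon Leakage under Bounded Output Dependence: Sample Exponents and a Hierarchy of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid leakage analysis splits a probabilistic system into components of known probability, runs them separately, and re-allocates runs as data arrive. We study how many runs are needed when static analysis bounds the dependence among the output bits. Suppose that there are $2^h$ components and $d$ output bits. Suppose also that the $n$ bits whose behaviour is both unknown and component-dependent read at most $\delta_1\ge\dots\ge\delta_n$ earlier bits. For additive error $\varepsilon\le(2d)^{-3}$, the worst-case number of runs needed to estimate Shannon leakage is $2^\omega$, up to factors polynomial in $d/\varepsilon$, where

$$\omega=\max_{1\le j\le\min(h,n)}(j+\delta_j).$$

We also determine the exponent for every number $R$ of sampling rounds, provided that no bit is analysed precisely and the output begins with $\delta_1$ component-independent bits. It is at most $(1+1/R)\omega$, and one family of programs attains this value, up to an additive constant, for all $R$ at once.

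These lower bounds use the worst dependence graph with the given $\delta_j$. For every individual graph, we show that $\omega$ is the exponent for estimating the leakage of one observed run. If all bits are unknown and component-dependent, then $\min(h+\delta_1,d)$ is the exponent for non-adaptive estimation of Shannon leakage. The adaptive exponent of Shannon leakage on an arbitrary individual graph remains open.

**Keywords:** Quantitative information flow; Mutual information; Sample complexity; Adaptive sampling; Hybrid method

## 1. Introduction

Statistical analysis measures the information leakage of a program by running it. The usual estimator first builds the joint matrix of secrets and outputs, so its cost grows with the size of that matrix.

The hybrid method of Biondi, Kawamoto, Legay and Traonouez [BKLT18] uses static analysis to reduce this cost. It divides the program into components that can be run separately. Some behaviour is computed precisely, and behaviour that does not depend on the secret is sampled once for all secrets. The remaining runs are allocated adaptively: their tool HyLeak revises the allocation after each tenth of the budget. They derive the asymptotic bias and variance of the resulting estimator and the allocation that minimizes its variance.

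This leaves two questions about the approach itself:

1. How many runs does the best estimator need, given what static analysis says about dependence?
2. How much can adaptive allocation save, and how many rounds does that take?

We answer both in a model where static analysis bounds the number of earlier output bits that each bit reads.

To illustrate the answers, consider a program with an $a$-bit secret, with one component per secret. It prints a random $a$-bit nonce and then $a$ further bits. The $i$-th of these depends, in an unknown way, on the secret and the first $i$ bits of the nonce. We call this the *staircase program*. Its joint matrix has $2^{3a}$ entries. For error $(4a)^{-3}$, and up to factors polynomial in $a$, the optimal number of runs is $2^{2a}$ with one round and $2^{1.5a}$ with two. It is $2^{1.1a}$ with ten rounds and $2^a$ with unrestricted adaptivity.

The saving comes from discarding components early. To evaluate the probability of an output, the analyst first learns the bits that are cheap to learn. Few components remain plausible explanations of the output, and only these are sampled heavily.

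### 1.1. Contributions

All exponents below are exact up to factors polynomial in $d/\varepsilon$, for $\varepsilon\le(2d)^{-3}$.

- We give an estimator that uses $2^\omega\operatorname{poly}(d/\varepsilon)$ runs. It needs the bounds $\delta_j$ but not the dependence graph.
- We prove a matching lower bound against all adaptive estimators, for every list of bounds, in the worst case over graphs.
- We determine the exponent for every number of rounds, for outputs that have no precisely analysed bit and begin with $\delta_1$ component-independent bits. This yields a strict hierarchy of rounds.
- For every individual graph, we determine the exponent for the leakage of a single run. When all bits are sampled, we also determine the non-adaptive exponent for Shannon leakage.

Section 2 defines the model and Section 3 states the main results. Section 4 presents the estimator and Section 5 the lower bounds. Section 6 treats individual graphs, and Section 7 concludes. Complete proofs are in Appendix A.

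### 1.2. Related Work

Statistical leakage estimation was developed in [CCG10]. Köpf and Rybalchenko [KR10] combine static analysis with averaging over random runs, and we also estimate Shannon leakage as such an average. Limits of black-box analysis are studied in [BP14], and black-box estimation of Bayes risk in [CCP19]. Bounds on the leakage of composed channels in terms of their parts are given in [KCP17].

Estimating entropy on $k$ values from independent samples takes $\Theta(k/\log k)$ samples at constant accuracy [VV11, JVHW15, WY16]. Our lower bounds use the moment-matching method of that literature. The additional difficulty here is that the estimator chooses which component to run.

Bayesian networks can be learned with a number of samples roughly proportional to their table sizes [CDKS17, BCD20], and functionals can then be evaluated on the learned model [BGMV20]. Learning every component in this way costs about $2^{h+\delta_1}$ runs, while ignoring the structure costs about $2^d$. Theorem 6.2 shows that, when all bits are sampled, no non-adaptive method improves on the better of these exponents.

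Our estimator is a particle filter [GSS93]. Using fewer particles at more expensive stages is an idea found in multilevel sequential Monte Carlo [BJL+17], lazy ABC [Pra16] and successive halving [KKS13]. Our contribution is the schedule for leakage estimation and the proof of its optimality.

Separate sampling of a collection of distributions was studied in [LRR13]. Lee and Valiant [LV21] compare adaptive and non-adaptive estimation for populations of coins. Hierarchies of rounds are known in property testing [CG18], and the exponent $1+1/R$ is familiar from sorting in rounds [HH82]. We know of no earlier such hierarchy for mutual information.

## 2. Background

Logarithms are to base 2. The letter $C$ denotes absolute constants, and $0<\varepsilon<1/2$ throughout.

### 2.1. Quantification of Leakage

Let $X$ be a secret with finite range and $Y\in\{0,1\}^d$ an output. The *leakage of the run* $(x,y)$ is

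$$\iota(x,y)=\log\frac{P(y\mid x)}{P(y)}.$$

The *Shannon leakage* is $I=I(X;Y)=\mathbb E\,\iota(X,Y)$.

### 2.2. Components and Prior Knowledge

The system executes one component $Z\in\{0,1\}^h$, where $h\ge1$. The joint law of $(X,Z)$ is known, and $Y$ is independent of $X$ given $Z$. For example, $Z$ may be the secret, or the secret together with a branch of the program. Component $z$ has output law

$$D_z(y)=\prod_{t=1}^d p_{z,t}(y_t\mid y_{<t}).$$

Static analysis assigns each position $t$ one of three kinds.

- **Precise:** $p_{z,t}$ is known for every $z$.
- **Shared:** $p_{z,t}$ is unknown but does not depend on $z$.
- **Sampled, with arity $\delta\le t-1$:** $p_{z,t}$ is unknown and depends on at most $\delta$ earlier bits. These bits may be unknown and may vary with $z$.

The numbers $h,d$, the kinds and the arities form a *profile*. We list the sampled positions as $t_1,\dots,t_n$, with $n\ge1$, so that their arities satisfy $\delta_1\ge\dots\ge\delta_n$.

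### 2.3. Estimators and Rounds

In each *round*, an estimator chooses a multiset of components and receives an independent output for each element. Its choice may depend on earlier rounds and on private randomness.

Let $N_R(\varepsilon)$ be the least positive integer $N$ with the following property. For every law of $(X,Z)$ and every choice of the precise factors, some estimator with at most $R$ rounds and $N$ runs is within $\varepsilon$ of $I$ with probability at least $2/3$, on every system consistent with these data and the profile. The case $R=1$ is non-adaptive, and $R=\infty$ is unrestricted.

## 3. Overview of the Results

A *schedule* is a sequence $n=j_0>j_1>\dots>j_\rho=0$. Its *length* is $\rho$ and its *value* is

$$\max_{1\le r\le\rho}\bigl(\min(h,j_{r-1})+\delta_{j_r+1}\bigr).$$

In round $r$, our estimator will retain about $2^{\min(h,j_{r-1})}$ components and run each about $2^{\delta_{j_r+1}}$ times.

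Let $\omega_R$ be the least value of a schedule of length at most $R$, and let $\omega$ be as in the abstract. Then

$$\omega\le\omega_R\le\omega+\delta_1/R\le(1+1/R)\,\omega. \tag{1}$$

The first inequality holds because each $j$ lies in some interval $(j_r,j_{r-1}]$. For the second, divide the range of arities into $R$ intervals of length $\delta_1/R$ and handle one interval per round. The schedule with unit steps has value $\omega$, so $\omega_\infty=\omega$.

**Theorem 3.1 (Adaptive sample complexity).** *For every profile,*

$$N_\infty(\varepsilon)\le(2d/\varepsilon)^C\,2^\omega.$$

*For every even $\ell\ge2$ and every $\varepsilon\le\ell^{-3}$,*

$$N_\infty(\varepsilon)\ge\frac{2^{\omega-d/\ell}}{C\ell^9}.$$

*In particular, $N_\infty(\varepsilon)\ge2^\omega/(Cd^9)$ when $\varepsilon\le(2d)^{-3}$.*

**Theorem 3.2 (Sample complexity with $R$ rounds).** *Suppose that no position is precise and that the first $\delta_1$ positions are shared. For every $R\ge1$, the bounds of Theorem 3.1 hold with $N_R$ and $\omega_R$ in place of $N_\infty$ and $\omega$. The lower bound holds even if each bit $t_j$ is known to read only the first $\delta_j$ bits.*

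Both lower bounds hold with $X=Z$ uniform and with all shared and precise bits known to be fair.

The staircase program has $h=n=a$, $d=2a$ and $\delta_j=a+1-j$. A schedule has value $a$ plus its largest step. Hence $\omega=a+1$ and $\omega_R=a+\lceil a/R\rceil$.

**Corollary 3.3 (Hierarchy of rounds).** *For the staircase program and $\varepsilon=(4a)^{-3}$, the optimal number of runs with $R$ rounds is*

$$2^{a(1+1/R)\pm O(\log a)},$$

*uniformly in $R$. For each fixed $R$, there is also a constant accuracy at which $R+1$ rounds save a factor $2^{\Omega(a)}$ over $R$ rounds.*

The two claims follow from Theorem 3.2 with $\ell=4a$ and $\ell=4R(R+1)$, respectively.

| Quantity | Dependence graph | Rounds | Exponent | Result |
|---|---|---|---|---|
| Shannon leakage | worst case | unrestricted | $\omega$ | Theorem 3.1 |
| Shannon leakage | worst case; shared prefix, no precise bits | $R$ | $\omega_R$ | Theorem 3.2 |
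| Leakage of a run | every graph | unrestricted | $\omega$ | Theorem 6.1 |
| Shannon leakage | every graph; all bits sampled | 1 | $\min(h+\delta_1,d)$ | Theorem 6.2 |

*Table 1. Optimal exponents, up to factors polynomial in $d/\varepsilon$, for $\varepsilon\le(2d)^{-3}$.*

## 4. Estimation by Filtering Components

Fix a schedule and a parameter $\gamma\in(0,1)$.

### 4.1. Learning One Bit of One Component

**Lemma 4.1 (Learning a factor).** *There are integers $T_j\le(2d/\gamma)^C2^{\delta_j}$ such that $T_j$ runs of component $z$ yield an estimate $\hat p_{z,j}$ of $p_{z,t_j}$ with the following property. If $\hat D_z$ is obtained from $D_z$ by replacing every sampled factor with its estimate, then $\mathbb E\|\hat D_z-D_z\|_1\le2\gamma$.*

We write $\hat p_{z,j}(y)$ for $\hat p_{z,j}(y_{t_j}\mid y_{<t_j})$. The estimator computes these factors only when it needs them.

### 4.2. Estimating the Probability of an Output

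Let $\sigma(y)$ be the product of the shared factors at $y$, and let $\varphi_z(y)$ be the product of the precise factors. For a distribution $\theta$ on components, put $D_\theta=\sum_z\theta_zD_z$. We write $|\nu|$ for the total mass of a measure $\nu$.

**Procedure $\mathrm{Filter}(\theta,y)$.** Set $\nu_0(z)=\theta_z\varphi_z(y)$. For $r=1,\dots,\rho$:

1. Put $M_r=\lceil(n/\gamma)^2\rceil\,2^{j_{r-1}}$. If $M_r\ge2^h$ or $\nu_{r-1}=0$, let $\nu'=\nu_{r-1}$. Otherwise draw $M_r$ components independently from $\nu_{r-1}/|\nu_{r-1}|$, and let $\nu'$ give each draw mass $|\nu_{r-1}|/M_r$.
2. For every $z$ in the support of $\nu'$ and every $j\in(j_r,j_{r-1}]$, compute $\hat p_{z,j}$ from fresh runs.
3. Set $\nu_r(z)=\nu'(z)\prod_{j_r<j\le j_{r-1}}\hat p_{z,j}(y)$.

Return $A(\theta,y)=|\nu_\rho|$.

**Lemma 4.2 (Accuracy of the filter).** *For every $\theta$,*

$$\sum_y\mathbb E\,\bigl|\sigma(y)A(\theta,y)-D_\theta(y)\bigr|\le3\gamma.$$

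*Proof sketch.* Omitting $j$ binary factors from a probability distribution raises its total mass to exactly $2^j$. So when $j$ factors remain to be learned, about $2^j$ draws suffice, however many components there are. See Appendix A.1.

### 4.3. Estimating Leakage

The unknown factor $\sigma(y)$ cancels in the ratio

$$\hat\iota(x,y)=\log\frac{A(P_{Z\mid X=x},y)}{A(P_Z,y)},$$

so shared bits are never learned. We set $\hat\iota=0$ if either term vanishes. To estimate $I$, we average clipped values of $\hat\iota$ over random test runs.

**Theorem 4.3 (Upper bounds).** *For every profile and $R\le\infty$:*

1. *Given a random run $(X,Y)$, one can estimate $\iota(X,Y)$ within $\varepsilon$, with probability at least $1-\varepsilon$, using $R$ rounds and $(2d/\varepsilon)^C2^{\omega_R}$ runs.*
2. *$N_{R+1}(\varepsilon)\le(2d/\varepsilon)^C2^{\omega_R}$. If no position is precise, the same bound holds for $N_R(\varepsilon)$.*

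See Appendix A.1 for the proof.

## 5. Lower Bounds for Adaptive Sampling

The lower bounds for Shannon leakage use the following structure. A *ladder* consists of:

- distinct *context positions* $c_1,\dots,c_a$, of any kind;
- distinct sampled positions $s_0,\dots,s_k$, none of which is a context position;
- integers $a=e_0\ge e_1\ge\dots\ge e_k\ge0$ such that $s_i$ is allowed to read $c_1,\dots,c_{e_i}$.

Put $k(u)=\#\{i\ge1:e_i\ge u\}$. In this section $\ell\ge2$ is even, $\varepsilon\le\ell^{-3}$ and $L=128\ell^3$.

**Theorem 5.1 (Ladder bound).** *Take a ladder with $k\le h-\log L$ and integers $0=a_0\le a_1\le\dots\le a_R\le a$, with an infinite sequence if $R=\infty$. Put*

$$\beta=\min_{r\ge1}\bigl(a_r+k(a_{r-1})\bigr).$$

*Then $N_R(\varepsilon)\ge2^{\beta-d/\ell}/L^2$. This holds even for systems in which $s_i$ reads only $c_1,\dots,c_{e_i}$ and all other bits are fair.*

*Proof sketch.* In each context, the bits $s_1,\dots,s_k$ divide the components into random classes. The bit $s_0$ splits each class according to a hidden bias. We choose two laws for the biases that give different leakage, but that look identical until $\ell$ members of one class are observed in one context.

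To observe such members, the estimator must at some point sample a component beyond what it has already learned about that component's class. Each run succeeds in doing so for a given class with probability at most $2^{-\beta}$. See Appendix A.2.

A variant covers systems with few components.

**Proposition 5.2 (One expensive bit).** *For every profile, $N_\infty(\varepsilon)\ge2^{\delta_1-d/\ell}/L^2$. This holds for any prescribed set of $\delta_1$ earlier bits read by $t_1$.*

Appendix A.3 deduces Theorems 3.1 and 3.2 from these bounds.

## 6. Estimation Using Knowledge of the Dependence Graph

Suppose now that each sampled bit $t_j$ has a known set of $\delta_j$ earlier *parents*, the same for all components, and reads only these. The upper bounds of Section 4 still apply. Two exponents can be determined for every such graph.

**Theorem 6.1 (Leakage of a run).** *Fix any profile and any graph with its arities. Suppose that an estimator receives a random run $(X,Y)$ and, on every system with this graph, estimates $\iota(X,Y)$ within $\varepsilon<1/2$ with probability at least $2/3$. Then it needs more than $2^\omega/(10^4d)$ runs in the worst case, even with unrestricted adaptivity.*

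**Theorem 6.2 (Non-adaptive estimation).** *Suppose that all positions are sampled, and fix any graph. For $\varepsilon\le(2d)^{-3}$, the optimal number of runs for one-round estimation of Shannon leakage is $2^{\min(h+\delta_1,d)}$, up to factors polynomial in $d/\varepsilon$.*

See Appendix A.4 for the proofs.

As an example, take the parallel composition of $u$ independent channels, each with a $b$-bit output, on a secret of $h\le ub$ bits. Then $\delta_j=b-\lceil j/u\rceil$, so

$$\omega=b+h-\lceil h/u\rceil.$$

For $u=2$ and $h=b$, the joint matrix has $2^{3b}$ entries. Every non-adaptive estimator of Shannon leakage needs about $2^{2b}$ runs at the accuracy of Theorem 6.2, whereas the filter uses about $2^{1.5b}$.

For an arbitrary individual graph, we have not proved that $\omega$ is optimal for adaptive estimation of Shannon leakage. Proposition 5.2 and Theorem 5.1 with $a=0$ give the lower exponent $\max(\delta_1,\min(h,n))$. In the example, this leaves a gap between $b$ and $1.5b$.

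## 7. Conclusions and Future Work

When static analysis supplies arity bounds, the worst-case exponent for estimating Shannon leakage to small inverse-polynomial error is $\max_{j\le\min(h,n)}(j+\delta_j)$. Analysing a bit precisely, or proving that it is shared, removes its arity from this formula. On the staircase program, adaptive allocation reduces the number of runs to roughly its square root, and no constant number of rounds achieves the full saving.

The main remaining problem is the gap described in Section 6, already for two independent channels. We have also made no attempt to optimize the polynomial factors or to evaluate the estimator experimentally.

## Appendix A. Proofs of Technical Results

### A.1. Proofs for the Estimator

**Proof of Lemma 4.1.** Put $K=\lceil2n/\gamma\rceil$. Let $\mathcal F_j$ consist of the functions of at most $\delta_j$ bits preceding $t_j$ with values in $\{0,1/K,\dots,1\}$. Then $|\mathcal F_j|\le2^d(K+1)^{2^{\delta_j}}$.

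Take $T_j=\lceil K^4\ln(2|\mathcal F_j|)\rceil$ runs. Let $\hat p_{z,j}(1\mid\cdot)$ be a member of $\mathcal F_j$ with least empirical squared error in predicting $Y_{t_j}$. The losses lie in $[0,1]$. By Hoeffding's maximal inequality, the expected largest difference between empirical and true loss is at most

$$\sqrt{\ln(2|\mathcal F_j|)/(2T_j)}\le K^{-2}.$$

The excess squared loss of a function is its squared $L^2(D_z)$ distance from $p_{z,t_j}(1\mid\cdot)$. Some member of $\mathcal F_j$ is within $1/K$ of that function everywhere. So the expected squared distance of our estimate is at most $3K^{-2}$, and its expected $L^1(D_z)$ distance is at most $2/K\le\gamma/n$.

Couple $D_z$ and $\hat D_z$ bit by bit. The probability that they first disagree at $t_j$ is at most this $L^1(D_z)$ distance. They cannot first disagree at a position that is not sampled. Their expected total variation distance is therefore at most $\gamma$. ∎

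**Proof of Lemma 4.2.** We may suppose that all $\hat p_{z,j}$ were computed in advance from independent runs, since this does not change the law of the result. Condition on them, and put $\hat D_\theta=\sum_z\theta_z\hat D_z$.

For fixed $y$, define

$$\psi_r(z)=\prod_{j\le j_r}\hat p_{z,j}(y)\in[0,1],\qquad V_r=\sum_z\nu_r(z)\psi_r(z).$$

Then $\sigma(y)V_0=\hat D_\theta(y)$ and $V_\rho=A(\theta,y)$. By Step 3, $V_r=\sum_z\nu'(z)\psi_{r-1}(z)$.

Given $\nu_{r-1}$, the variable $V_r$ thus has mean $V_{r-1}$. Since $\psi_{r-1}^2\le\psi_{r-1}$, its variance is at most $|\nu_{r-1}|V_{r-1}/M_r$. The Cauchy–Schwarz inequality gives

$$\sigma(y)\,\mathbb E|V_r-V_{r-1}|\le\sqrt{\frac{\sigma(y)\,\mathbb E|\nu_{r-1}|\cdot\hat D_\theta(y)}{M_r}}. \tag{2}$$

Resampling is unbiased, so

$$\sigma(y)\,\mathbb E|\nu_{r-1}|=\sum_z\theta_z\,\sigma(y)\varphi_z(y)\prod_{j>j_{r-1}}\hat p_{z,j}(y).$$

Inserting a factor $1/2$ for each omitted bit turns the right side into a probability distribution on $y$. Its sum over $y$ is therefore $2^{j_{r-1}}$.

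Summing (2) over $y$ and applying Cauchy–Schwarz again bounds that sum by $\sqrt{2^{j_{r-1}}/M_r}\le\gamma/n$. There are at most $n$ rounds, so

$$\sum_y\mathbb E\,|\sigma(y)A(\theta,y)-\hat D_\theta(y)|\le\gamma.$$

Finally, remove the conditioning and use $\mathbb E\|\hat D_\theta-D_\theta\|_1\le2\gamma$, which follows from Lemma 4.1. ∎

**Proof of Theorem 4.3.** Use a schedule of value $\omega_R$. One call of the filter makes at most

$$\sum_r\min(2^h,M_r)\sum_{j_r<j\le j_{r-1}}T_j\le(2d/\gamma)^C2^{\omega_R}$$

runs. Different calls can proceed in parallel.

(1) Let $\alpha\in(0,1)$ and $\gamma=\alpha^2/24$. Take $\theta=P_Z$ or $\theta=P_{Z\mid X}$, averaging Lemma 4.2 over $X$ in the second case. In both cases,

$$\mathbb E\left|\frac{\sigma(Y)A(\theta,Y)}{D_\theta(Y)}-1\right|\le3\gamma.$$

By Markov's inequality, both relative errors are at most $\alpha/4$ with probability at least $1-\alpha$. On that event,

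$$|\hat\iota-\iota|\le\log\frac{1+\alpha/4}{1-\alpha/4}\le\alpha.$$

Taking $\alpha=\varepsilon$ proves the claim.

(2) We have $\mathbb E\,2^{-\iota}\le1$ and $\mathbb E\,2^{\iota}\le\mathbb E[1/P(Y)]\le2^d$. Hence $\Pr(|\iota|>d+u)\le2^{1-u}$ for $u\ge0$, and $\mathbb E\,\iota^2=O(d^2)$.

Clip $\hat\iota$ to $[-\Lambda,\Lambda]$, where $\Lambda=d+\log(1/\alpha)$. Clipping changes $\iota$ by at most $3\alpha$ in expectation. The clipped estimate therefore differs from $\iota$ by at most $4\alpha+2\Lambda\alpha$ in expectation. This is at most $\varepsilon/6$ when $\alpha$ is a small constant times $(\varepsilon/d)^2$.

Average over $O(d^2/\varepsilon^2)$ independent test runs. Each is obtained by drawing $(x,z)$ from its known law and running $z$. The average has expected absolute error at most $\varepsilon/3$, and Markov's inequality gives success probability $2/3$.

The test runs take one initial round. If there are no precise bits, then $\nu_0=\theta$, and the first round of the filter chooses its runs without using $y$. In that case the test runs can be made in the same round. ∎

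### A.2. Proofs for the Ladder Bound

Let $H_2$ be the binary entropy function.

**Lemma A.1 (Matching moments).** *For even $\ell\ge2$, there are laws $\mu_+,\mu_-$ on $[0,1]$ whose moments agree through order $\ell-1$, and whose mean entropies $\eta_\pm=\int H_2\,d\mu_\pm$ differ by more than $2.8\,\ell^{-3}$.*

*Proof.* Let $q=(1-\cos u)/2$, where $u$ has density $(1\pm\cos\ell u)/\pi$ on $[0,\pi]$. For $i<\ell$, the function $q^i$ is orthogonal to $\cos\ell u$, so the moments agree.

The Fourier series of $\ln\sin(u/2)$ gives

$$-q\ln q=(1-\cos u)\Bigl(\ln2+\sum_{i\ge1}\frac{\cos iu}{i}\Bigr).$$

The coefficient of $\cos\ell u$ is

$$\frac1\ell-\frac1{2(\ell-1)}-\frac1{2(\ell+1)}=-\frac1{\ell(\ell^2-1)}.$$

Since $\ell$ is even, $-(1-q)\ln(1-q)$ has the same coefficient. Thus $|\eta_+-\eta_-|=2/(\ell(\ell^2-1)\ln2)$. ∎

**Proof of Theorem 5.1.** Since $\beta\le a+k$, the claim is trivial unless $2^{a+k}\ge L^2$. Assume this. Suppose that an estimator succeeds with $N<2^{\beta-d/\ell}/L^2$ runs.

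*Step 1: two random systems.* Let $X=Z$ be uniform. All bits other than $s_0,\dots,s_k$ are independent and fair. The *context* of a run is $\Gamma=(Y_{c_1},\dots,Y_{c_a})$. The following choices are made once and then define the system.

- For each $z$ and $1\le i\le k$, choose an independent uniformly random function $f_{z,i}:\{0,1\}^{e_i}\to\{0,1\}$. Write $F_z(c)=(f_{z,i}(c_{\le e_i}))_{i=1}^k$ for $c\in\{0,1\}^a$.
- For each *cell* $(c,\lambda)\in\{0,1\}^a\times\{0,1\}^k$, choose an independent bias $q_{c,\lambda}$. All biases have law $\mu_+$, or all have law $\mu_-$.
- For each $(z,c)$, choose an independent uniform $\xi_{z,c}\in[0,1]$ and put $g_{z,c}=\mathbf 1[\xi_{z,c}\le q_{c,F_z(c)}]$.

Component $z$ outputs $(Y_{s_1},\dots,Y_{s_k})=F_z(\Gamma)$ and $Y_{s_0}=g_{z,\Gamma}$. This respects the ladder.

*Step 2: the leakage reveals the sign.* Let $m_{c,\lambda}$ be the number of components with $F_z(c)=\lambda$. For a nonempty cell, let $\hat q_{c,\lambda}$ be the mean of their bits $g_{z,c}$. Put $w_{c,\lambda}=m_{c,\lambda}2^{-h-a}$.

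The bits $s_0,\dots,s_k$ are determined by $(Z,\Gamma)$, so

$$I=\Phi(f)+\sum_{c,\lambda}w_{c,\lambda}H_2(\hat q_{c,\lambda}),\qquad\Phi(f)=H(F_Z(\Gamma)\mid\Gamma).$$

If $\hat q$ is the mean of $m$ independent Bernoulli($q$) variables, then

$$0\le H_2(q)-\mathbb EH_2(\hat q)=\mathbb E\,\mathrm{KL}(\hat q\|q)\le\frac{\mathbb E(\hat q-q)^2}{q(1-q)\ln2}\le\frac{1.5}{m}.$$

Given $f$, the mean of $I-\Phi(f)$ is therefore within $1.5\cdot2^{k-h}$ of $\eta_\pm$. Its summands are independent given $f$, so its conditional variance is at most $\frac14\sum w_{c,\lambda}^2$. Moreover,

$$\mathbb E\sum w_{c,\lambda}^2\le2^{-a}(2^{-k}+2^{-h})\le2^{1-a-k}.$$

It follows that

$$\mathbb E\,|I-\Phi(f)-\eta_\pm|\le1.5\cdot2^{k-h}+2^{-(a+k)/2}\le2.5/L.$$

By Markov's inequality, the deviation exceeds $0.4\,\ell^{-3}$ with probability less than $1/16$.

Consider a tester that runs the estimator to obtain $\hat I$ and is told $f$ afterwards. It guesses the sign for which $\eta_\pm$ is closer to $\hat I-\Phi(f)$. By Lemma A.1, it errs with probability at most $1/3+1/16$ under either sign.

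*Step 3: few members of any cell are observed.* Fix a sign and a cell $(c,\lambda)$. Let $W$ count the distinct components $z$ with $F_z(c)=\lambda$ that have a run with context $c$.

Call a run in round $r$ *deep* if its context agrees with $c$ in the first $a_r$ bits. Let $S_r$ be the set of components that have a deep run in round $r$ and in no earlier round. Let $W_r$ count the $z\in S_r$ for which

$$f_{z,i}(c_{\le e_i})=\lambda_i\quad\text{for all }i\ge1\text{ with }e_i\ge a_{r-1}. \tag{3}$$

A run with context $c$ is deep in any round, so $W\le\sum_rW_r$.

Let $\mathcal G_r$ be generated by the estimator's private randomness, the outputs of the first $r$ rounds, and the values $F_z(c)$ for $z\in S_1\cup\dots\cup S_r$. Then $W_r$ is $\mathcal G_r$-measurable. The number $n_r$ of runs in round $r$ is $\mathcal G_{r-1}$-measurable.

If $z\in S_r$, every earlier run of $z$ had a context that differs from $c$ within the first $a_{r-1}$ bits. No such run read any entry of $f$ appearing in (3), either directly or through $g$. Those entries were not added to $\mathcal G_{r-1}$ either, because the sets $S_r$ are disjoint.

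Given $\mathcal G_{r-1}$ and the contexts of round $r$, these entries are therefore independent fair bits. So $W_r$ is binomial with parameters $|S_r|$ and $2^{-k(a_{r-1})}$. Also, $|S_r|$ is at most the number of deep runs in round $r$. Given $\mathcal G_{r-1}$, that number is binomial with parameters $n_r$ and $2^{-a_r}$. For $\tau>0$, this gives

$$\mathbb E\bigl[(1+\tau)^{W_r}\mid\mathcal G_{r-1}\bigr]\le\bigl(1+\tau2^{-a_r-k(a_{r-1})}\bigr)^{n_r}\le\exp(\tau n_r2^{-\beta}).$$

The partial products of $(1+\tau)^{W_r}\exp(-\tau n_r2^{-\beta})$ thus form a supermartingale. We may assume at most $N$ rounds, and $\sum_rn_r\le N$. Hence $\mathbb E(1+\tau)^W\le\exp(\tau N2^{-\beta})$. Taking $\tau=2^\beta/N$ yields

$$\Pr(W\ge\ell)\le e\,(N2^{-\beta})^\ell\le e\,2^{-d}L^{-2\ell}. \tag{4}$$

There are at most $2^d$ cells. With probability at least $15/16$, every cell has $W<\ell$.

*Step 4: the sign is hidden.* Fix $f$, the private randomness and a possible transcript. The probability of that transcript is a factor independent of the sign, multiplied by

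$$\prod_{c,\lambda}\int q^{u_{c,\lambda}}(1-q)^{v_{c,\lambda}}\,d\mu_\pm(q).$$

Here $u_{c,\lambda}$ and $v_{c,\lambda}$ count the distinct observed bits $g_{z,c}$ of the cell that equal 1 and 0, respectively. If every cell has $W<\ell$, the product is the same for both signs by Lemma A.1.

The two laws of the tester's view are therefore within total variation distance $1/16$. Its two error probabilities must sum to at least $15/16$. Step 2 bounds that sum by $19/24$, a contradiction. ∎

**Proof of Proposition 5.2.** Put $a=\delta_1$ and let $\Gamma$ consist of the prescribed bits. We may assume $2^a\ge L^2$. Suppose that an estimator succeeds with $N<2^{a-d/\ell}/L^2$ runs.

Let $X=Z$ be uniform, and let all bits except $t_1$ be fair. Choose independent biases $q_c\sim\mu_\pm$ for $c\in\{0,1\}^a$. In each run, $Y_{t_1}$ is the XOR of the first bit of $Z$ and a fresh Bernoulli($q_\Gamma$) bit. Then

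$$I=1-2^{-a}\sum_cH_2(q_c),\qquad\mathbb E\,|1-I-\eta_\pm|\le2^{-a/2}\le1/L.$$

As in Step 2, the estimator gives a test with error at most $1/3+1/16$ under either sign.

Let $W$ now count all runs with context $c$. It is dominated by a binomial variable with parameters $N$ and $2^{-a}$, so (4) holds with $\beta=a$. Step 4 applies with one coin toss per run and gives the same contradiction. ∎

### A.3. Proofs of the Main Theorems

The upper bounds follow from Theorem 4.3. For the lower bounds, put $\kappa=\lceil\log L\rceil$. Since $2^\kappa L^2\le C\ell^9$, it suffices to obtain the required exponent up to an additive loss of $\kappa$.

**Proof of Theorem 3.1.** Choose $j\le\min(h,n)$ with $\omega=j+\delta_j$. If $j\le\kappa$, then $\delta_1\ge\omega-\kappa$ and Proposition 5.2 suffices.

Otherwise put $a=\delta_j$ and $k=j-\kappa$. Each of $t_1,\dots,t_j$ has arity at least $a$, so each comes after the first $a$ positions. Take those $a$ positions as the context, and set $s_i=t_{i+1}$ and $e_i=a$ for $0\le i\le k$. Apply Theorem 5.1 with $a_r=a$ for all $r\ge1$. It gives $\beta=a+k=\omega-\kappa$.

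The last claim of the theorem is the case $\ell=2d$. ∎

**Proof of Theorem 3.2.** Put $n^*=\min(h,n)$. If $n^*\le\kappa$, then $\omega_R\le n^*+\delta_1\le\kappa+\delta_1$, and Proposition 5.2 suffices.

Otherwise take the first $a=\delta_1$ positions as the context. Set $k=n^*-\kappa$, $s_i=t_{i+1}$ and $e_i=\delta_{i+1}$. This is a ladder because no context position is sampled.

Let $J(u)=\#\{j:\delta_j\ge u\}$. For $0\le u\le a$,

$$k(u)=\min(k,J(u)-1)\ge\min(h,J(u))-\kappa. \tag{5}$$

Define $a_0=0$ and

$$a_r=\omega_R-\min(h,J(a_{r-1})).$$

We have $a_1=\omega_R-n^*\ge0$, and the right side is nondecreasing in $a_{r-1}$. So the sequence is nondecreasing.

We claim that $a_r\le a$ for all $r\le R$. Otherwise let $\rho\le R$ be the first index with $a_\rho>a$, and put $j_r=J(a_r)$. Then $n=j_0\ge j_1\ge\dots\ge j_\rho=0$. Whenever $j_r<j_{r-1}$, we have $\delta_{j_r+1}<a_r$, and hence

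$$\min(h,j_{r-1})+\delta_{j_r+1}<\omega_R.$$

Deleting repetitions gives a schedule of length at most $R$ and value less than $\omega_R$, which is impossible.

Theorem 5.1 therefore applies, and (5) gives $\beta\ge\omega_R-\kappa$. ∎

### A.4. Proofs for Individual Graphs

**Proof of Theorem 6.1.** Choose $j\le\min(h,n)$ with $\omega=j+\delta_j$, and put $M=2^j$. Let $X=Z$ be uniform. Call the first $j$ bits of a component its *type*.

For each type and each $i\le j$, let bit $t_i$ be an independent uniformly random function of its parents. All other bits are fair. Each type is then uniform on $2^{d-j}$ outputs. If $K(y)$ types can output $y$, then

$$\iota(z,y)=j-\log K(y).$$

Let $(z,y)$ be the run given to the estimator. Consider a type other than that of $z$. Call the $j$ entries of its tables indexed by the parent values in $y$ *critical*. The type is *touched* when one of its runs reads a critical entry.

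Draw in advance a sequence of runs for each type. For a type other than that of $z$, each run is uniform on $\{0,1\}^d$ and independent of $y$, after averaging over that type's tables. It therefore reads a critical entry with probability at most $j2^{-\delta_j}$.

Put $u=2^{\delta_j}/(100j)$. By a union bound, a given type is touched within its first $\lfloor u\rfloor$ runs with probability at most $1/100$. An estimator with $N$ runs uses more than $u$ runs on at most $N/u$ types. Suppose that

$$N\le uM/100=2^\omega/(10^4j).$$

Then the number $T$ of touched types satisfies $\mathbb ET\le M/50$.

Equivalently, reveal table entries only when they are read, and reveal all critical entries of a type when it is first touched. At that moment they agree with $y$ with probability $1/M$. So some touched type can output $y$ with probability at most $\mathbb ET/M\le1/50$. Also $\Pr(T\ge M/2)\le1/25$.

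With probability at least $0.94$, neither event occurs. In that case the number $U$ of untouched types other than that of $z$ lies in $[M/2,M-1]$. Their critical entries are still independent fair bits. Given everything revealed,

$$\Pr(K(y)=1)=(1-1/M)^U\in[e^{-1},e^{-1/2}].$$

Both $K(y)=1$ and $K(y)\ge2$ thus have conditional probability at least $1/e$. The corresponding leakages differ by at least one bit, so no estimate is within $\varepsilon<1/2$ in both cases.

The estimator fails with probability at least $0.94/e>1/3$ on the random system, and hence on some fixed system. Since $j\le d$, the theorem follows. ∎

**Proof of Theorem 6.2.** Theorem 4.3 gives the upper exponent $\omega_1\le h+\delta_1$.

For the exponent $d$, we use [WY16, Proposition 1]: on $2^d$ values, the plug-in entropy estimate from $T\ge C2^d$ samples has mean squared error $O(4^d/T^2+d^2/T)$. Apply it to $H(Y)$, and to $H(Y\mid X=x)$ for $O(d^2/\varepsilon^2)$ independent secrets $x\sim P_X$. Subtract the average of the latter estimates from the former. All components to be run can be drawn in advance from known laws. This takes one round and $2^d\operatorname{poly}(d/\varepsilon)$ runs.

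For the lower bound, take $\ell=2d$ and $\kappa=\lceil\log L\rceil=O(\log(2d))$. If $h<\kappa$, Proposition 5.2 suffices. Otherwise let $s_0=t_1$, and take its $a=\delta_1$ parents as the context. Choose

$$k=\min(h-\kappa,\ d-\delta_1-1)$$

other positions as $s_1,\dots,s_k$, with $e_i=0$. This ladder respects the given graph. Theorem 5.1 with $R=1$ and $a_1=a$ gives

$$\beta=a+k\ge\min(h+\delta_1,d)-\kappa.\qquad∎$$
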